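\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}

\title{Selfish consensus over evolutionary graphs:\\ a dichotomy for Lipschitz link rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when selfish link formation leads to fast consensus. Agents on a connected undirected graph choose, unilaterally and at random, which neighbors to listen to. The probability of a link depends on the types of its endpoints, is $\beta$-Lipschitz in their values, and is at least $p>0$. We prove a dichotomy. If the link probabilities between agents of equal value satisfy a potential-game identity, then values in $[0,1]$ reach $\varepsilon$-consensus on every $n$-node graph in time $O_p((\beta+\log(n/\varepsilon))/\lambda)$, where $\lambda$ is the Fiedler value. Otherwise, consensus can take time exponential in $n$ on a path. The identity holds for all private payoffs that ignore the partner's type. For vector values, the same identity separates polynomial from exponential time. Once the agents rescale their steps, the bound above holds in every dimension with $\beta^2$ in place of $\beta$. Both exponents are optimal, the second for small step-sizes. With the same rescaling, the plain projected subgradient method solves Lipschitz convex problems over these directed networks in polynomial time.
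\end{abstract}

\section{Introduction}
\emph{Evolutionary graphs} model populations that interact along the links of a network~\cite{lhn}. When the agents also choose their links, strategies and topology drive each other. Smyrnakis, Freris and Tembine~\cite{sft} studied consensus in this setting, with links drawn at random according to the payoffs of a continuous prisoner's dilemma~\cite{caipd}. They proved convergence at a rate given by the Fiedler value of the graph of feasible links. In their model, the two endpoints of a link pool their payoffs and make a joint decision. The Laplacian is therefore symmetric, and the variance is a Lyapunov function. They left open the cases of directed links, discrete time and distributed optimization.

\emph{Unilateral decisions} destroy this symmetry. Convergence itself is still guaranteed by the theory of cut-balanced systems~\cite{ht} and its endogenous random version~\cite{tl}; see~\cite{wawj} for the related case of attention weights. Speed is another matter. Averaging with general time-varying weights can take exponential time~\cite{ot}. The standard polynomial bounds require doubly stochastic matrices~\cite{noot}, a Perron vector that is constant or nearly so~\cite{cb}, or a lower bound on an absolute probability sequence~\cite{nl}. Selfish agents provide no such guarantee.

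In this paper, we characterize the games that reach consensus quickly on every network, among those whose link probabilities are $\beta$-Lipschitz and at least $p>0$. The criterion is an identity on triples of agent types. It says that the game played by agents of equal value is a potential game. Our results are as follows.
\begin{itemize}
\item If the identity holds, scalar consensus takes time $O_p((\beta+\log(n/\varepsilon))/\lambda)$ on every graph, and vector consensus takes polynomial time. If it fails, consensus can take time $e^{\Omega(n)}$ (Theorem~\ref{thm:dichotomy}). In particular, agents with unrelated private payoffs agree quickly as long as they judge partners only by their values.
\item The parameter $\beta$ measures how sharply agents respond to payoffs. Its worst-case cost is $\Theta(\beta/\lambda)$ for scalar values. For vector values and rescaled steps it is $\Theta(\beta^2/\lambda)$ in every dimension from two on, where the lower bound is for small steps (Theorems~\ref{thm:scalar} and~\ref{thm:vector}).
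\item With rescaled steps, the projected subgradient method~\cite{nop} minimizes an average of private Lipschitz convex costs in polynomial time (Theorem~\ref{thm:opt}). Its dependence on the spectral gap and on the accuracy is the one known for fixed doubly stochastic weights~\cite{daw}. Earlier results for state- or history-dependent networks assume double stochasticity, exactly~\cite{lof} or in conditional expectation~\cite{at}. Methods for general time-varying digraphs carry auxiliary variables~\cite{no,lsy}. We need neither.
\end{itemize}

The upper bounds come from one Lyapunov function: a weighted sum of hyperbolic cosines of the distances to an optimized center. Its convexity pays for the asymmetry of each link, and it satisfies a Poincar\'e inequality whose constant does not depend on how convex it is. The ingredients have precedents. Exponential test functions are the classical tool for equations with quadratic gradient terms~\cite{lu}. Hyperbolic cosine potentials are used in load balancing~\cite{ptw}, and nonlinear Poincar\'e inequalities are derived from the spectral gap by a change of variables in~\cite{mat}. The identity is Kolmogorov's criterion for reversibility~\cite{kelly}, imposed only at consensus states. To our knowledge, the dichotomy and the two sharp exponents are new.

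Sec.~\ref{sec:prelim} collects background and Sec.~\ref{sec:problem} defines the model. Sec.~\ref{sec:analysis} proves the dichotomy and the optimization bound. Sec.~\ref{sec:examples} constructs the extremal examples, and Sec.~\ref{sec:conclusions} lists open questions.

\section{Preliminaries}\label{sec:prelim}
All norms are Euclidean. Values lie in a compact convex set $\X\subset\R^r$ with more than one point and with diameter at most $1$. We use boldface for the network state $\x=(x_i)_{i\in\V}\in\X^n$.

\subsection{Graph theory}
The feasible links form a connected undirected graph $\G'=(\V,\Ed')$ with $n\ge2$ nodes, neighborhoods $\N_i$ and maximum degree $d$. Its \emph{Fiedler value} $\lambda$ is the smallest positive eigenvalue of its Laplacian, and $4/n^2\le\lambda\le2d$~\cite{fiedler}. For any vectors $u_i$ with mean $\bar u$,
\begin{equation}\label{eq:poincare}
\lambda\sum_{i}\|u_i-\bar u\|^2\le\sum_{ij\in\Ed'}\|u_i-u_j\|^2 .
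\end{equation}
Sums over $\Ed'$ count each edge once.

\subsection{Consensus}
Let $\x_0,\x_1,\dots$ be the states of an iteration with step-size $\Delta$. Its \emph{spread} is $D_t:=\max_{i,j}\|x_{i,t}-x_{j,t}\|$. For $\varepsilon\in(0,1)$, its \emph{consensus time} is
\[
T(\varepsilon):=\Delta\cdot\min\{t:\E[D_t^2]\le\varepsilon^2\}.
\]
Thus time is measured as in the continuous model of~\cite{sft}, and the number of iterations is $T(\varepsilon)/\Delta$.

\subsection{Potential games}
Consider a symmetric two-player game in which strategy $\sigma$ earns $A_{\sigma\tau}$ against $\tau$. It is an exact potential game if and only if
\[
A_{\sigma\tau}+A_{\tau\omega}+A_{\omega\sigma}=A_{\tau\sigma}+A_{\omega\tau}+A_{\sigma\omega}
\]
for all $\sigma,\tau,\omega$~\cite{ms,hs}. We use this fact only to name our criterion.

\section{Problem formulation}\label{sec:problem}
Fix $\x_0\in\X^n$ and a step-size $0<\Delta\le1/(4d)$. The \emph{state evolution} is
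\begin{equation}\label{eq:dyn}
x_{i,t+1}=x_{i,t}+\Delta\sum_{j\in\N_i}\chi_{ij,t}\,(x_{j,t}-x_{i,t}).
\end{equation}
The variable $\chi_{ij,t}$ indicates whether $i$ listens to $j$ at time $t$. We also allow any value in $[0,1]$. Let $\F_t$ be the history before the decisions of time $t$, and put
\[
\E_t:=\E[\,\cdot\,|\F_t],\qquad w_{ij,t}:=\E_t[\chi_{ij,t}].
\]
Decisions made at the same time may be correlated in any way. Equation~\eqref{eq:dyn} is the discretization simulated in~\cite{sft}, without the constraint $\chi_{ij,t}=\chi_{ji,t}$.

\begin{Proposition}\label{prop:hull}
The convex hull of the values is nonincreasing in $t$. Hence $\x_t\in\X^n$ and $D_t$ is nonincreasing. If $\E[D_t^2]\to0$, all values converge to a common random limit, almost surely and in mean square.
\end{Proposition}
\begin{proof}
Each new value is a convex combination of old ones, because $\Delta d\le1$. If $\E[D_t^2]\to0$, then $D_t\to0$ a.s.\ by monotonicity. The hulls then shrink to one point, which is within $D_t$ of every $x_{i,t}$.
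\end{proof}

\subsection{Evolutionary game}
Each agent $i$ has a \emph{type} $\tau_i$. The set of types is arbitrary, so all agents may differ. A \emph{game} is a family of link rules $\varphi_{\sigma\tau}$, and it is played by choosing
\begin{equation}\label{eq:rule}
w_{ij,t}=\varphi_{\tau_i\tau_j}(x_{i,t},x_{j,t}).
\end{equation}
\begin{Assumption}\label{ass:game}
There are $p>0$ and $\beta\ge1$ such that each $\varphi_{\sigma\tau}$ maps $\X\times\X$ to $[p,1]$ and is $\beta$-Lipschitz in each argument.
\end{Assumption}
For example, an agent may respond to a Lipschitz payoff with a sigmoid of slope proportional to $\beta$, and explore with probability $p$. The selfish form of the prisoner's dilemma in~\cite{sft} has $\X=[0,1]$, private parameters $0<c_i<b_i\le1$, and
\begin{equation}\label{eq:pd}
w_{ij,t}=\tfrac12+\tfrac12\tanh\big(\beta(b_ix_{j,t}-c_ix_{i,t})\big).
\end{equation}
As in~\cite{sft}, a link is kept with the same probability with which it would be created. Some restriction on the rules is needed: with private threshold rules and no exploration, averaging dynamics need not converge~\cite{et}.

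\begin{Definition}\label{def:potential}
The game is \emph{diagonally potential} if, for all types $\sigma,\tau,\omega$ and all $s\in\X$,
\begin{equation}\label{eq:triangle}
\varphi_{\sigma\tau}\varphi_{\tau\omega}\varphi_{\omega\sigma}
=\varphi_{\tau\sigma}\varphi_{\omega\tau}\varphi_{\sigma\omega}
\quad\text{at }(s,s).
\end{equation}
\end{Definition}
Equivalently, $A_{\sigma\tau}=\log\varphi_{\sigma\tau}(s,s)$ is a potential game for each $s$. Nothing is required of agents who disagree.

\begin{Remark}\label{rem:classes}
Identity~\eqref{eq:triangle} holds for every \emph{anonymous} game, meaning one in which $\varphi_{\sigma\tau}=\varphi_\sigma$ does not depend on $\tau$. This includes~\eqref{eq:pd}. It also holds for every game with two types, and for the symmetric rule of~\cite{sft}. It fails if three types favor one another cyclically when their values are equal.
\end{Remark}

The upper bounds use only the following property of the process.
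\begin{Definition}\label{def:balance}
Let $p\in(0,1]$, $M,B\ge1$ and $\mu\ge0$. The process is \emph{$(p,M,\mu,B)$-balanced} if there are $\mu$-Lipschitz \emph{weights} $m_i:\X\to[1,M]$ such that a.s., for all $t$, $i$ and $j\in\N_i$, we have $w_{ij,t}\ge p$ and
\[
|m_i(x_{i,t})w_{ij,t}-m_j(x_{j,t})w_{ji,t}|\le B\|x_{i,t}-x_{j,t}\|.
\]
\end{Definition}

\begin{Proposition}\label{prop:weights}
Under Assumption~\ref{ass:game}, a diagonally potential game generates a $(p,p^{-2},4\beta p^{-3},6\beta p^{-3})$-balanced process. If the ratios $\varphi_{\sigma\tau}(s,s)/\varphi_{\tau\sigma}(s,s)$ do not depend on $s$, one can take $\mu=0$.
\end{Proposition}
\begin{proof}
Fix a type $\omega$ and give each agent of type $\sigma$ the weight
\[
m_\sigma(s):=\frac{\varphi_{\omega\sigma}(s,s)}{p\,\varphi_{\sigma\omega}(s,s)}\in[1,p^{-2}].
\]
It is $4\beta p^{-3}$-Lipschitz, and it is constant under the extra hypothesis. The function
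\[
y\mapsto m_\sigma(x)\varphi_{\sigma\tau}(x,y)-m_\tau(y)\varphi_{\tau\sigma}(y,x)
\]
vanishes at $y=x$ by~\eqref{eq:triangle}. Its Lipschitz constant is at most $2\beta p^{-2}+4\beta p^{-3}\le6\beta p^{-3}$.
\end{proof}

\begin{Remark}[Rescaled steps]\label{rem:rescale}
Suppose that each agent $i$ multiplies its step in~\eqref{eq:dyn} by $m_i(x_{i,t})/M$, while choosing links as before. A $(p,M,\mu,B)$-balanced rule then gives a $(p/M,1,0,B)$-balanced process. In an anonymous game, the proof above also works with $m_\sigma(s)=1/\varphi_\sigma(s,s)$. Each agent can then rescale using only its own rule and value.
\end{Remark}

\section{Convergence analysis}\label{sec:analysis}
For $K\ge1$ and $y,y'\in\R^r$, define
\begin{align*}
F(y)&:=\cosh(K\|y\|)-1,\\
S(y)&:=\sinh(K\|y\|/2)\,y/\|y\|,\qquad S(0):=0,\\
J(y,y')&:=F(y)+F(y')-2F\big((y+y')/2\big).
\end{align*}
The function $F$ is smooth and convex, and $F=2\|S\|^2$. The important feature of the first lemma is that the constant in part~(c) does not depend on $K$ or $r$.

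\begin{Lemma}[Convexity and Poincar\'e inequality]\label{lem:F}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\psi$ be the restriction of $F$ to a segment in the unit ball, parametrized by length. Then
\[
\psi''\ge K^2,\qquad\psi''\ge K\psi,\qquad\psi''\ge\sqrt K\,|\psi'|.
\]
If $r=1$, then also $\psi''\ge K|\psi'|$.
\item[(b)] $J(y,y')\ge\|S(y)-S(y')\|^2$.
\item[(c)] If $\sum_i\nu_i\nabla F(y_i)=0$ with all $\nu_i\in[1,M]$, then
\[
\sum_iF(y_i)\le\frac{20M^2}{\lambda}\sum_{ij\in\Ed'}J(y_i,y_j).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $\rho\in(0,1]$ be the norm of the moving point and let $c:=\rho'\in[-1,1]$. Then $\psi'=Kc\sinh(K\rho)$ and
\[
\psi''=K^2c^2\cosh(K\rho)+K(1-c^2)\sinh(K\rho)/\rho .
\]
This is at least $K^2$. It is also at least $K\sinh(K\rho)(Kc^2+1-c^2)$. The last factor is at least $\max\{1,Kc^2\}\ge\sqrt K|c|$, and it equals $K$ if $r=1$. Together with $\sinh\ge\cosh-1$ on $[0,\infty)$, this gives the other claims. The point $\rho=0$ follows by continuity.

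(b) By the parallelogram law, it suffices to show that
\[
4\|S((y+y')/2)\|^2\le\|S(y)+S(y')\|^2 .
\]
Put $a=K\|y\|/2$ and $b=K\|y'\|/2$, and let $c$ be the cosine of the angle between $y$ and $y'$. The left side is $2\cosh\sqrt{a^2+b^2+2abc}-2$. It is convex in $c$, because $\cosh\sqrt u$ is a power series in $u$ with positive coefficients. The right side is affine in $c$. So we need only check $c=\pm1$, where the claim follows from
\[
\sinh a\pm\sinh b=2\sinh\tfrac{a\pm b}2\cosh\tfrac{a\mp b}2 .
\]

(c) Let $u_i=S(y_i)$, $a=\|\bar u\|$ and $b=(\frac1n\sum_i\|u_i-\bar u\|^2)^{1/2}$. We have $\nabla F(y_i)=2KH(u_i)$, where $H(u):=u\sqrt{1+\|u\|^2}$. The Jacobian of $H$ has norm at most $1+2\|u\|$, so
\[
\|H(u_i)-H(\bar u)\|\le(1+2a+\|u_i-\bar u\|)\|u_i-\bar u\|.
\]
By hypothesis, $(\sum_i\nu_i)H(\bar u)=\sum_i\nu_i(H(\bar u)-H(u_i))$. Therefore
\[
a\sqrt{1+a^2}\le M\big((1+2a)b+b^2\big).
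\]
If $a>3Mb$, the right side is less than $a(\frac13+\frac79a)$. By Cauchy--Schwarz this is at most $a\sqrt{1+a^2}$, a contradiction. Hence $a\le3Mb$, and
\[
\sum_iF(y_i)=2n(a^2+b^2)\le20M^2nb^2 .
\]
Now apply~\eqref{eq:poincare} and part~(b).
\end{proof}

Consider a $(p,M,\mu,B)$-balanced process, and set
\begin{equation}\label{eq:constants}
\kappa:=\frac{4(B+\mu)}p,\qquad\gamma:=\frac{p\Delta\lambda}{20M^3}.
\end{equation}
From now on we assume that $K\ge\kappa$ if $r=1$, and that $K\ge\kappa^2$ if $r\ge2$. In both cases Lemma~\ref{lem:F}(a) gives $\psi''\ge\kappa|\psi'|$. For $x,z\in\X$, let
\[
\Phi_i(x,z):=\begin{cases}\int_z^xm_i(s)F'(s-z)\,ds,&r=1,\\ m_i(x)F(x-z),&r\ge2.\end{cases}
\]
Then $F(x-z)\le\Phi_i(x,z)\le MF(x-z)$. Our Lyapunov function is
\[
V(\x):=\min_{z\in\X}\sum_i\Phi_i(x_i,z).
\]

In the next two lemmas we fix $t$, drop it from the notation, and let $z\in\X$ be $\F_t$-measurable. We write $\bar x_{ij}=(x_i+x_j)/2$ and $J_{ij}=J(x_i-z,x_j-z)$, and define
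\[
\Psi_i(y):=\begin{cases}\Phi_i(y,z),&r=1,\\ m_i(x_i)F(y-z),&r\ge2.\end{cases}
\]
Then $\Psi_i(x_i)=\Phi_i(x_i,z)$, and $\Psi_i$ is convex on $\X$. For $r=1$, convexity holds because $\Psi_i'$ is Lipschitz and $\Psi_i''\ge F''-\mu|F'|\ge0$ almost everywhere.

\begin{Lemma}[Every edge dissipates]\label{lem:edge}
For each $ij\in\Ed'$,
\begin{multline*}
w_{ij}[\Psi_i(\bar x_{ij})-\Psi_i(x_i)]\\
+w_{ji}[\Psi_j(\bar x_{ij})-\Psi_j(x_j)]\le-\tfrac p2J_{ij}.
\end{multline*}
\end{Lemma}
\begin{proof}
Let $y(s)$, $0\le s\le2h$, run from $x_i$ to $x_j$ at unit speed, and let $\psi(s)=F(y(s)-z)$. The left side equals
\[
\int_0^h\big[q(s)\psi'(s)-\tilde q(s)\psi'(s+h)\big]\,ds .
\]
For $r=1$, the coefficients are $q(s)=w_{ij}m_i(y(s))$ and $\tilde q(s)=w_{ji}m_j(y(s+h))$. For $r\ge2$, they are $q=w_{ij}m_i(x_i)$ and $\tilde q=w_{ji}m_j(x_j)$. In both cases $q,\tilde q\ge p$ and
\[
|q-\tilde q|\le(2B+\mu)h\le p\kappa h/2 .
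\]
Fix $s$ and put $u=\psi'(s)\le v=\psi'(s+h)$. We claim that $qu-\tilde qv\le-\frac p2(v-u)$.

Case 1: $u\ge0$. From $\psi''\ge\kappa|\psi'|$ we get $v-u\ge\kappa hu$. The claim follows from
\[
qu-\tilde qv=-\tilde q(v-u)+(q-\tilde q)u .
\]

Case 2: $v\le0$. Now $v-u\ge\kappa h|v|$, and the claim follows from
\[
qu-\tilde qv=-q(v-u)+(q-\tilde q)v .
\]

Case 3: $u<0<v$. Then $qu-\tilde qv\le-p(v-u)$.

It remains to note that $\int_0^h(v-u)\,ds=J_{ij}$.
\end{proof}

\begin{Lemma}[Drift]\label{lem:drift}
Let $\x^+$ be the result of one step of~\eqref{eq:dyn}. Put $\eta=0$ if $r=1$, and $\eta=4\Delta d\mu^2/K$ if $r\ge2$. Then
\begin{equation}\label{eq:drift}
\E_t\sum_i\Phi_i(x_i^+,z)\le e^\eta\Big(\sum_i\Phi_i(x_i,z)-p\Delta\sum_{\Ed'}J_{ij}\Big).
\end{equation}
If $z$ attains the minimum in $V(\x)$, then $p\Delta\sum_{\Ed'}J_{ij}\ge\gamma V(\x)$. In particular, $\E_tV(\x^+)\le e^\eta(1-\gamma)V(\x)$.
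\end{Lemma}
\begin{proof}
Let $\theta=2\Delta d\le\frac12$ and
\[
y_i=x_i+\frac1d\sum_{j\in\N_i}\chi_{ij}(\bar x_{ij}-x_i).
\]
This is a convex combination of $x_i$ and the midpoints, and $x_i^+=(1-\theta)x_i+\theta y_i$. We first show that
\begin{equation}\label{eq:reweight}
\Phi_i(x_i^+,z)\le e^\eta\big[(1-\theta)\Psi_i(x_i)+\theta\Psi_i(y_i)\big].
\end{equation}
For $r=1$ this is convexity, and for $y_i=x_i$ it is trivial. Otherwise let $k=\sqrt K\|y_i-x_i\|$ and $\psi(s)=F(x_i+s(y_i-x_i)-z)$. Lemma~\ref{lem:F}(a) gives $\psi''\ge k^2\psi$ on $[0,1]$. Put $G(u)=\sinh(u)/u$, which is increasing for $u>0$. By the maximum principle and $\theta\le\frac12$,
\begin{align*}
\psi(\theta)&\le\frac{\psi(0)\sinh(k-\theta k)+\psi(1)\sinh(\theta k)}{\sinh k}\\
&\le\frac{G(k-\theta k)}{G(k)}\big[(1-\theta)\psi(0)+\theta\psi(1)\big].
\end{align*}
Since $(\log G)'(u)=\coth u-1/u\ge\min\{u,1\}/4$, the ratio is at most $\exp(-\theta k\min\{k,2\}/8)$. On the other hand, $m_i(x_i^+)\le m_i(x_i)e^{\theta k\zeta}$ with $\zeta:=\mu/\sqrt K\le\frac14$. For all $k\ge0$ we have $k\zeta-k\min\{k,2\}/8\le2\zeta^2$. As $2\theta\zeta^2=\eta$, this proves~\eqref{eq:reweight}.

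By convexity of $\Psi_i$, the bracket in~\eqref{eq:reweight} is at most
\[
\Psi_i(x_i)+2\Delta\sum_{j\in\N_i}\chi_{ij}[\Psi_i(\bar x_{ij})-\Psi_i(x_i)].
\]
Sum over $i$, take $\E_t$ and apply Lemma~\ref{lem:edge} to obtain~\eqref{eq:drift}.

For the second claim, observe that $-\nabla_z\Phi_i(x_i,z)=\nu_i\nabla F(x_i-z)$ for some $\nu_i\in[1,M]$. This is clear for $r\ge2$. For $r=1$, the left side is $\int_z^{x_i}m_i(s)F''(s-z)\,ds$, and we use $F''>0$ and $F'(0)=0$. The vector $\sum_i\nu_i\nabla F(x_i-z)$ is a nonnegative combination of the vectors $x_i-z$, so it is a feasible direction in $\X$. It is also the negative gradient of the objective, so it vanishes at a minimizer. Lemma~\ref{lem:F}(c) now gives
\[
V(\x)\le M\sum_iF(x_i-z)\le\frac{20M^3}\lambda\sum_{\Ed'}J_{ij}.\qedhere
\]
\end{proof}

\begin{Theorem}[Consensus]\label{thm:main}
Consider a $(p,M,\mu,B)$-balanced process, with $\kappa,\gamma$ as in~\eqref{eq:constants}. Let
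\[
K=\begin{cases}\kappa,&r=1,\\ \kappa^2+160M^3\mu^2d/(p\lambda),&r\ge2.\end{cases}
\]
Then, for every initial state and all $t\ge0$,
\[
\E[D_t^2]\le Mn\,e^{K-\gamma t/2}.
\]
In particular, the values reach consensus almost surely and in mean square.
\end{Theorem}
\begin{proof}
The choice of $K$ gives $\eta\le\gamma/2$. By Lemma~\ref{lem:drift}, $\E V(\x_t)\le e^{-\gamma t/2}V(\x_0)$, and $V(\x_0)\le Mne^K$. For any $z$, some agent is at distance at least $D_t/2$ from $z$. Since $F(y)\ge K^2\|y\|^2/2$ and $K\ge4$, we get $D_t^2\le V(\x_t)$. The last claim follows from Proposition~\ref{prop:hull}.
\end{proof}

We can now prove the main result.
\begin{Theorem}[Dichotomy]\label{thm:dichotomy}
Let a game satisfy Assumption~\ref{ass:game}, and let $\Delta\le1/(4d)$.

(i) Suppose that the game is diagonally potential. Then for every connected graph, assignment of types and initial state,
\[
T(\varepsilon)\le C_p\,\frac{\Gamma+\log(n/\varepsilon)}{\lambda},
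\]
where $C_p$ is a polynomial in $1/p$, and
\begin{itemize}
\item $\Gamma=\beta$ if $r=1$;
\item $\Gamma=\beta^2$ if $r\ge2$ and either the steps are rescaled as in Remark~\ref{rem:rescale}, or the ratios $\varphi_{\sigma\tau}(s,s)/\varphi_{\tau\sigma}(s,s)$ do not depend on $s$;
\item $\Gamma=\beta^2d/\lambda$ in the remaining case.
\end{itemize}

(ii) Suppose that the game is not diagonally potential. Then there are $\varepsilon_0,c>0$ with the following property. For all large even $n$, some assignment of three types and some initial state on the $n$-node path give $T(\varepsilon_0)\ge e^{cn}$.
\end{Theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}, Proposition~\ref{prop:weights}, Remark~\ref{rem:rescale} and the bound $\lambda\le2d$.

For (ii), let~\eqref{eq:triangle} fail at $s$. Reversing the triple if necessary, we may assume that its left side is the smaller one. Let $I\subset\X$ be a segment of length $\delta>0$ that contains $s$, and put
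\[
\rho_{\sigma\tau}:=\sup_{x,y\in I}\frac{\varphi_{\sigma\tau}(x,y)}{\varphi_{\tau\sigma}(y,x)}\le\frac1p .
\]
By continuity, $\rho:=\rho_{\sigma\tau}\rho_{\tau\omega}\rho_{\omega\sigma}<1$ if $\delta$ is small. Identify $I$ with $[0,\delta]$ and let $n=2\ell$. Give nodes $1,\dots,\ell$ the types $\sigma,\tau,\omega,\sigma,\tau,\omega,\dots$ and the value $0$. Give the other half the mirror image of these types and the value $\delta$.

The values stay in $I$. The gaps $g_k=x_{k+1}-x_k$ stay nonnegative, because one step leaves the $k$-th gap at least $(1-2\Delta)g_k$. For any $\pi_k\ge0$, the sum $Z_t=\sum_{k\le\ell}\pi_kx_{k,t}$ satisfies
\begin{multline}\label{eq:path}
\E_t[Z_{t+1}-Z_t]\le\Delta\pi_\ell\delta\\
+\Delta\sum_{k<\ell}(\pi_kw_{k,k+1}-\pi_{k+1}w_{k+1,k})\,g_k .
\end{multline}
Take $\pi_1=1$ and $\pi_{k+1}=\pi_k\rho_{\tau_k\tau_{k+1}}$. No term of the last sum is positive, so $\E x_{1,t}\le\E Z_t\le t\Delta\pi_\ell\delta$. The same argument bounds $\E[\delta-x_{n,t}]$. Hence $\E D_t\ge\delta(1-2t\Delta\pi_\ell)$, and $T(\delta/2)\ge1/(4\pi_\ell)$. Finally, $\pi_\ell\le p^{-2}\rho^{\lfloor(\ell-1)/3\rfloor}$.
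\end{proof}

The rule~\eqref{eq:pd} has no exploration, so its $p$ can be exponentially small in $\beta$. A bound that is polynomial in all parameters holds nevertheless.
\begin{Corollary}[Selfish prisoner's dilemma]\label{cor:pd}
Under~\eqref{eq:pd}, with any private $0<c_i<b_i\le1$ and any $\beta\ge1$,
\[
T(\varepsilon)\le\min\Big\{C_\beta\frac{\log(n/\varepsilon)}\lambda,\;Cn^2\big(\beta+\log(n/\varepsilon)\big)\Big\}.
\]
Here $C_\beta$ depends only on $\beta$, and $C$ is an absolute constant.
\end{Corollary}
\begin{proof}
The first bound is Theorem~\ref{thm:dichotomy}(i) with $p=1/(1+e^{2\beta})$. For the second, let $\varphi_i$ be the rule of agent $i$ and take $m_i(s)=1/\varphi_i(s,s)$. Definition~\ref{def:balance} holds with parameters $(\frac12,2,2\beta,2\beta)$, except that $w_{ij}\ge\frac12$ is guaranteed only when $x_j\ge x_i$.

Take $K=\kappa=32\beta$, $z_t=\max_ix_{i,t}$ and $U_t=\sum_i\Phi_i(x_{i,t},z_t)$. In Lemma~\ref{lem:edge}, label the edge so that $x_i\ge x_j$. Then only Case~1 occurs, and it uses no lower bound on $w_{ij}$. So~\eqref{eq:drift} remains valid with $z=z_t$. Moreover, $z_{t+1}\le z_t$, and $\Phi_i(x,z)$ increases with $z$ for $z\ge x$. Therefore
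\[
\E_tU_{t+1}\le U_t-\tfrac\Delta2\textstyle\sum_{\Ed'}J_{ij}.
\]
Since $S(x_k-z_t)=0$ at a maximal agent $k$, Lemma~\ref{lem:F}(b) and Cauchy--Schwarz along a path give $S(x_l-z_t)^2\le n\sum_{\Ed'}J_{ij}$ for every agent $l$. Thus $U_t\le4n^2\sum_{\Ed'}J_{ij}$, and
\[
\E D_t^2\le\E U_t\le2ne^K\big(1-\Delta/(8n^2)\big)^t.\qedhere
\]
\end{proof}

\subsection{Distributed optimization}
Let agent $i$ hold a convex cost $f_i:\R^r\to\R$ whose subgradients on $\X$ have norm at most $1$. Put $f=\frac1n\sum_if_i$, and let $x^*$ minimize $f$ on $\X$. With $\Pi_\X$ the projection onto $\X$, the method of~\cite{nop} reads
\begin{equation}\label{eq:opt}
\begin{aligned}
v_{i,t}&=x_{i,t}+\Delta\textstyle\sum_{j\in\N_i}\chi_{ij,t}(x_{j,t}-x_{i,t}),\\
x_{i,t+1}&=\Pi_\X(v_{i,t}-\alpha\xi_{i,t}),\qquad\xi_{i,t}\in\partial f_i(v_{i,t}).
\end{aligned}
\end{equation}

\begin{Theorem}[Optimization]\label{thm:opt}
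Suppose that the links in~\eqref{eq:opt} are $(p,1,0,B)$-balanced. Let $\kappa,\gamma$ be as in~\eqref{eq:constants}, let $0<\alpha\le\gamma/(2\kappa^2)$, and let $N\ge1/\alpha$ be an integer. For every agent $j$, the average $\hat v_j=\frac1N\sum_{t=N}^{2N-1}v_{j,t}$ satisfies
\[
\E f(\hat v_j)-f(x^*)\le\frac1{2\alpha N}+\frac\alpha\gamma\Big(4\log(10n)+\frac{145B}p\Big).
\]
Consequently, in a diagonally potential game that satisfies Assumption~\ref{ass:game}, with rescaled steps and a suitable $\alpha$, every agent has expected error at most $\varepsilon$ after
\[
O_p\Big(\frac1{\Delta\lambda}\Big(\frac{\beta+\log n}{\varepsilon^2}+\frac{\beta^2}\varepsilon\Big)\Big)
\]
iterations, in any dimension.
\end{Theorem}
\begin{proof}
Take $K=\gamma/(2\alpha)\ge\kappa^2$, and note that $\gamma\le1\le\gamma N$. All weights equal $1$, so $\eta=0$ and
\[
n+V(\x)=\min_{z\in\X}\sum_i\cosh(K\|x_i-z\|).
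\]
Put $u_t=\E V(\x_t)/n$ and $u_t'=\E V(\mathbf v_t)/n$. Lemma~\ref{lem:drift} gives $u_t'\le(1-\gamma)u_t$. Since $\|x_{i,t+1}-v_{i,t}\|\le\alpha$, we also have
\begin{equation}\label{eq:perturb}
1+u_{t+1}\le e^{\gamma/2}(1+u_t').
\end{equation}
Hence $u_{t+1}\le e^{-\gamma/2}u_t+\gamma$. For $t\ge N$ it follows that
\[
u_t'\le u_t\le e^{K-\gamma t/2}+3\le4 .
\]

We draw two consequences. First, if $z$ attains $V(\mathbf v_t)$, then $\E\exp(K\max_i\|v_{i,t}-z\|)\le10n$. By Jensen's inequality, for all $i,j$ and $t\ge N$,
\begin{equation}\label{eq:vspread}
\E\|v_{i,t}-v_{j,t}\|\le4\alpha\log(10n)/\gamma .
\end{equation}
Second, let $Q_t=\frac\Delta n\E\sum_{\Ed'}\|x_{i,t}-x_{j,t}\|^2$. Lemma~\ref{lem:F}(a) gives $J_{ij}\ge K^2\|x_i-x_j\|^2/4$. By~\eqref{eq:drift} and~\eqref{eq:perturb},
\[
\tfrac14pK^2Q_t\le u_t-u_t'\le u_t-u_{t+1}+5\gamma
\]
for $t\ge N$. Summing, we get
\begin{equation}\label{eq:energy}
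\sum_{t=N}^{2N-1}Q_t\le\frac{36\gamma N}{pK^2}=\frac{144\alpha^2N}{p\gamma}.
\end{equation}

Now let $a_{i,t}=\|x_{i,t}-x^*\|^2$ and $e_t=\frac1n\E\sum_ia_{i,t}\le1$. By convexity of the squared norm,
\begin{multline*}
\E_t\sum_i\|v_{i,t}-x^*\|^2\le\sum_ia_{i,t}\\
+\Delta\sum_{\Ed'}(w_{ij,t}-w_{ji,t})(a_{j,t}-a_{i,t}).
\end{multline*}
Each term of the last sum is at most $2B\|x_{i,t}-x_{j,t}\|^2$. Nonexpansiveness of $\Pi_\X$ and the subgradient inequality therefore give
\[
e_{t+1}\le e_t+2BQ_t+\alpha^2-\frac{2\alpha}n\sum_i\E[f_i(v_{i,t})-f_i(x^*)].
\]
Use $f_i(v_{i,t})\ge f_i(v_{j,t})-\|v_{i,t}-v_{j,t}\|$, sum over $N\le t<2N$, and divide by $2\alpha N$. The first claim follows from~\eqref{eq:vspread}, \eqref{eq:energy} and the convexity of $f$.

For the second claim, apply Proposition~\ref{prop:weights} and Remark~\ref{rem:rescale}. Choose $\alpha=c_p\gamma\min\{\varepsilon/(\beta+\log n),\beta^{-2}\}$ with $c_p>0$ small enough, and $N=\lceil1/(\alpha\varepsilon)\rceil$.
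\end{proof}

\begin{Remark}
Unilateral links do not conserve the average, so the limit in Theorem~\ref{thm:main} is in general not the initial mean. The agents can still compute that mean to any accuracy by running~\eqref{eq:opt} with rescaled steps and $f_i(x)=\frac12\|x-x_{i,0}\|^2$.
\end{Remark}

\section{Examples}\label{sec:examples}
This section shows that neither $\beta$ nor $\beta^2$ in Theorem~\ref{thm:dichotomy}(i) can be replaced by a function of smaller order. In each example, all link probabilities between agents of equal value coincide, so~\eqref{eq:triangle} holds with constant ratios. The choice $L=\lceil\beta\rceil$ below gives $\log n=O(\log\beta)$.

In the first example, one type prefers partners with lower values and the other prefers partners with higher values.
\begin{Theorem}[Scalar lower bound]\label{thm:scalar}
Let $\X=[0,1]$ and $\beta\ge1$. Consider the anonymous game
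\[
\varphi_\pm(x,y)=\tfrac12\pm\tfrac25\tanh(\beta(y-x)),
\]
which satisfies Assumption~\ref{ass:game} with $p=\frac1{10}$. Let $L\ge\log_4\beta$ be a positive integer. On the path with $4L$ nodes, there are types and an initial state such that $T(\frac12)\ge\beta/(96\lambda)$ for every $\Delta\le\frac18$.
\end{Theorem}
\begin{proof}
Give the left half type $-$ and value $0$, and the right half type $+$ and value $1$. Use~\eqref{eq:path} with $\ell=2L$, $\delta=1$ and $\pi_k=a_k^2$, where $a_k=L+1-k$ for $k\le L$ and $a_k=2^{L-k}$ for $k\ge L$. Then $0\le a_k-a_{k+1}\le1$, $\pi_k\le4\pi_{k+1}$ and $\pi_\ell\le1/\beta$.

Since $\tanh u\ge\frac34\min\{u,1\}$ for $u\ge0$, the $k$-th term of the sum in~\eqref{eq:path} is at most
\[
g_k\big[\tfrac12(\pi_k-\pi_{k+1})-\tfrac3{10}\min\{\beta g_k,1\}(\pi_k+\pi_{k+1})\big].
\]
This is nonpositive if $\beta g_k\ge1$. Otherwise, maximizing over $g_k$ bounds it by
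\[
\frac{5(\pi_k-\pi_{k+1})^2}{24\beta(\pi_k+\pi_{k+1})}\le\frac{5(a_k-a_{k+1})^2}{12\beta}\le\frac1{2\beta}.
\]
Hence $\E Z_t\le2Lt\Delta/\beta$. The values are ordered, so $Z_t\ge x_{1,t}L^3/3$, and $\E x_{1,t}\le6t\Delta/(\beta L^2)$. The same argument bounds $\E[1-x_{n,t}]$. Thus $T(\frac12)\ge\beta L^2/24$. Finally, $\lambda\ge4/n^2=1/(4L^2)$.
\end{proof}

In the plane, a second mechanism appears. Agents placed around a circle disagree tangentially by enough to bias their links. The resulting inward pull is only of second order in that disagreement.
\begin{Theorem}[Vector lower bound]\label{thm:vector}
Let $\X$ be the planar disc of radius $\frac12$. Let $\beta\ge1000$, and let $L$ be an integer with $\beta\le L\le e^\beta$. There are a graph with $n=O(\beta L^2)$ and $\lambda\ge L^{-2}$, a game satisfying Assumption~\ref{ass:game} with $p=\frac14$ and $\varphi_{\sigma\tau}(s,s)\equiv\frac14$, an assignment of types and an initial state such that, for all sufficiently small $\Delta$,
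\[
T(\tfrac15)\ge\frac{\beta^2L^2}{1648}\ge\frac{\beta^2}{1648\lambda}.
\]
\end{Theorem}
\begin{proof}
\emph{The network.} Let $N=\lceil2\pi\beta L\rceil$. The nodes are a hub and the pairs $(k,a)$ with $1\le k\le L$ and $a\in\mathbb Z_N$. Join the hub to every $(1,a)$. For $k<L$, join $(k,a)$ to $(k+1,a\pm s_k)$, where the integer $s_k$ is chosen so that
\[
\theta_k:=\frac{2\pi s_k}N\in\Big[\frac4{\beta k},\frac5{\beta k}\Big].
\]
Following the shifts $+s_k$ gives $N$ edge-disjoint paths of length $L$ that start at the hub and cover all nodes. By Cauchy--Schwarz, $\sum_i(u_i-u_{\rm hub})^2\le L^2\sum_{\Ed'}(u_i-u_j)^2$ for all real $u_i$. So $\lambda\ge L^{-2}$.

The hub has type $0$ and $(k,a)$ has type $k$. For $1\le k<L$, set
\[
\varphi_{k,k+1}(x,y)=\tfrac14+\min\{\beta\|x-y\|,\tfrac3{4k}\}.
\]
All other rules equal $\frac14$. The hub starts at $0$, and $(k,a)$ starts at $\frac12e^{2\pi\mathrm ia/N}$.

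\emph{The mean dynamics.} We use continuous time $t$ and study
\begin{equation}\label{eq:ode}
\dot x_i=\sum_{j\in\N_i}\varphi_{\tau_i\tau_j}(x_i,x_j)(x_j-x_i).
\end{equation}
Place the hub at $0$ and $(k,a)$ at $\frac12R_k(t)e^{2\pi\mathrm ia/N}$. While all $R_k\in[\frac12,1]$, an edge between layers $k$ and $k+1$ has length at least $\frac14\sin\theta_k\ge3/(4\beta k)$. Then $\varphi_{k,k+1}=\frac14(1+\frac3k)$, and~\eqref{eq:ode} reduces to
\begin{multline}\label{eq:radial}
2\dot R_k=(1+\tfrac3k)(R_{k+1}\cos\theta_k-R_k)\\
+(R_{k-1}\cos\theta_{k-1}-R_k),
\end{multline}
with $R_k(0)=1$. The first term is absent for $k=L$, and the second is replaced by $-R_1/2$ for $k=1$. This linear system has nonnegative off-diagonal coefficients, so it obeys the comparison principle. In particular, $R_k\le1$.

\emph{A subsolution.} Let $A=100/\beta^2$, $G_0=\frac12$ and
\[
G_k=\frac3{(k+1)(k+2)(k+3)}+\frac Ak\qquad(k\ge1).
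\]
The quantity $(1+\frac3k)G_k-G_{k-1}$ equals $4A$ for $k=1$ and $A(2k-3)/(k^2(k-1))$ for $k\ge2$. So it is at least $A/k^2$. Put $\nu=G_L/L\le103/(\beta L)^2$ and $h_k=G_k-\nu k$ for $0\le k\le L$. Then $h_k\ge0$, $h_0=\frac12$ and $h_L=0$. Define
\[
\underline R_k(t)=1-\sum_{j=k}^Lh_j-2\nu t\le1 .
\]
Evaluate the right side of~\eqref{eq:radial} at $\underline R$. Replacing the cosines by $1$ increases it by at most $2\theta_k^2+\frac12\theta_{k-1}^2\le A/k^2$, where $\theta_0=\theta_L=0$. For every $k$, including $k=1$ and $k=L$, it is therefore at least
\[
(1+\tfrac3k)h_k-h_{k-1}-A/k^2\ge-4\nu=2\dot{\underline R}_k .
\]
Hence $R_k\ge\underline R_k$. Also, $\sum_{j\ge1}h_j\le\frac14+A(1+\log L)\le\frac38$. It follows that $R_k\ge\frac12$ up to time $t_*=(\beta L)^2/1648$. Until then the reduction is valid, and the spread is at least $\frac14$.

\emph{The random process.} Iteration~\eqref{eq:dyn} is the Euler scheme for the Lipschitz system~\eqref{eq:ode}, plus $\Delta$ times a bounded martingale difference. By Doob's inequality, the noise accumulated during $\lfloor t_*/\Delta\rfloor$ steps is uniformly $O(\sqrt\Delta)$ in $L^2$. By Gronwall's lemma, so is the distance to the solution of~\eqref{eq:ode}. For small $\Delta$, the expected spread after $\lfloor t_*/\Delta\rfloor$ steps thus exceeds $\frac15$, and $T(\frac15)\ge t_*$.
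\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}
For Lipschitz link probabilities that are bounded away from zero, one identity decides whether selfish agents agree in polynomial time on every network. When it holds, sharper responses cost time linear in $\beta$ for scalar values and, with rescaled steps, quadratic in $\beta$ for vector values. With rescaled steps, the same networks also support convex optimization without auxiliary variables.

We do not know whether the extra factor $d/\lambda$ is needed for vector values without rescaling. Our analysis also does not cover exact best responses, which are discontinuous, or links whose probability of being kept differs from their probability of being created.

\end{document}
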